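# Node-connectivity with almost no degree violation at bounded cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimum-cost Degree-Constrained $k$-Connected Subgraph problem in undirected graphs. The published algorithms for general costs may exceed a degree bound $b(v)$ by a factor of 2 or more, already for $k=2$. We remove this factor. For every fixed $k$ and every $\epsilon\in(0,1]$ we compute a $k$-connected spanning subgraph with degrees at most $(1+\epsilon)b(v)+C\epsilon^{-C}$, where $C$ depends only on $k$. Its cost is $O(k)$ times the optimum, *independently of $\epsilon$*. Thus for fixed $k$, an asymptotically optimal maximum degree can be achieved together with a constant cost ratio. For $k=2$ the violation is purely additive: we obtain degrees $b(v)+O(1)$ and cost ratio 4, whereas Khandekar, Kortsarz, and Nutov obtained $5b(v)+3$ with the same ratio.

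*Keywords:* Network design; Node-connectivity; Degree constraints; Iterative relaxation

## 1. Introduction

### 1.1. Problems considered

All input graphs are simple and undirected. A graph is *$k$-outconnected from $s$* if it has $k$ internally disjoint paths from $s$ to each other node. It is *$k$-connected* if this holds for every choice of $s$. We consider two problems.

> **Degree-Constrained $k$-Connected Subgraph**
> *Instance:* A graph $G=(V,E_G)$, edge-costs $c\ge 0$, and integer bounds $b(v)$ for the nodes.
> *Objective:* Among the $k$-connected spanning subgraphs in which every node $v$ has degree at most $b(v)$, find a cheapest one.

> **Degree-Constrained $k$-Outconnected Subgraph**
> *Instance:* As above, together with a root $s\in V$.
> *Objective:* As above, but the subgraph only has to be $k$-outconnected from $s$.

A node without a bound gets $b(v)=|V|$. Feasibility of the first problem includes Hamiltonicity, so some violation of the bounds must be allowed. A *$(\beta(b(v)),\alpha)$-approximation* returns, on every feasible instance, a subgraph with the required connectivity, degrees at most $\beta(b(v))$, and cost at most $\alpha\cdot\mathsf{opt}$.

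### 1.2. Previous and related work

For edge-connectivity, bounded cost is compatible with additive violation. Singh and Lau [12] gave a $(b(v)+1,1)$-approximation for spanning trees. For edge-connectivity requirements up to $k$, Lau et al. [8] gave a $(2b(v)+3,2)$-approximation, and Lau and Singh [9] a $(b(v)+O(k),2)$-approximation; see also [10].

For node-connectivity, Feder, Motwani, and Zhu [3] obtained logarithmic degree violation for fixed $k$, with no bound on the cost. Khandekar, Kortsarz, and Nutov [6] gave a $(5b(v)+3,4)$-approximation for $k=2$. The work closest to ours is by Fukunaga, Nutov, and Ravi [5]. They obtained $(2b(v)+O(k),4)$ for the rooted problem and $(2b(v)+O(k\sqrt k),O(k))$ for $k$-connectivity. Ene and Vakilian [2] obtained $(34b(v)+17,15)$ for $k$-connectivity when $|V|=\Omega(k^3)$. Without degree bounds, a constant ratio for all $k$ was announced recently [13]. For general costs, we know of no published algorithm for either problem, for any $k\ge 2$, that has a bounded cost ratio and a coefficient of $b(v)$ below 2.

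Rooted problems are usually solved by passing to a digraph, and there such a coefficient has a price. For directed rooted edge-connectivity, Bansal, Khandekar, and Nagarajan [1] achieve outdegrees $b(v)/(1-\epsilon)+O(1)$ with cost ratio $1/\epsilon$. They also show that this trade-off is tight for the natural LP, even for arborescences.

### 1.3. Our results and techniques

Our main result is that undirected node-connectivity has no such trade-off.

**Theorem 1.1.** *For every $k\ge2$ there is a constant $C=C(k)$ such that for every $\epsilon\in(0,1]$:*

(i) *Degree-Constrained $k$-Outconnected Subgraph admits a $\big((1+\epsilon)b(v)+C\epsilon^{-C},\ 2k+4\big)$-approximation.*

(ii) *Degree-Constrained $k$-Connected Subgraph admits a $\big((1+\epsilon)b(v)+C\epsilon^{-C},\ O(k)\big)$-approximation.*

*The algorithms are deterministic. For fixed $k$ they run in time polynomial in the input size and $1/\epsilon$.*

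Let $\Delta$ be the largest bound of a constrained node. Choosing $\epsilon=\Delta^{-1/(C+1)}$ gives the following.

**Corollary 1.2.** *For every fixed $k$ there is $\gamma>0$ such that both problems admit cost ratio $O(k)$ with degrees $b(v)+O_k(\Delta^{1-\gamma})$.*

For $k=2$ we get the same type of guarantee as is known for edge-connectivity.

**Theorem 1.3.** *Degree-Constrained 2-Connected Subgraph admits a polynomial time $(b(v)+O(1),4)$-approximation.*

We use iterative relaxation [8, 12] on the directed biset LP [4, 5]. Call a node a *hub* while its degree constraint is in the LP. As in [1], an arc leaving a hub is rounded up only when its value is at least $1-\epsilon$. Other arcs are rounded up at value $1/2$. Whenever it is safe, we also add the reverse of an arc whose edge has been paid for.

These rules can get stuck, and we show that they do so in only one way. The LP solution then contains a *ring*, which is a long chain of tight cuts with small *lobes* hanging along it. Each lobe is entered by an arc of value $1-\delta$ from a hub and by an arc of value $\delta$ from a non-hub. Rounding up the former arcs damages the degrees, and rounding up the latter damages the cost. For $k=2$ lobes do not exist, which gives Theorem 1.3.

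For larger $k$ we introduce a new step. It buys a $\delta$ fraction of the light arcs and leaves the other light arcs from non-hubs in the LP, so their LP cost is charged an extra time. The main point is that no arc is charged more than $k$ times. Since the graph is undirected, a small cut cannot split a ring lengthwise. It follows that each charge forces one more node into *every* small cut that the arc covers.

Section 2 derives Theorem 1.1 from two lemmas, which are proved in Sections 3 and 5. Theorem 1.3 is proved in Section 4.

## 2. The algorithm (Theorem 1.1)

By [5, Theorem 1.4], a $(\beta(b(v)),\alpha)$-approximation for the undirected rooted problem yields a $(\beta(b(v))+O(k\sqrt k),\alpha+O(k))$-approximation for $k$-connectivity. Hence it suffices to prove part (i). Replace each edge by two opposite arcs.

### 2.1. The relaxation

A *biset* is a pair $(X,X^+)$ with $X\subseteq X^+\subseteq V$, and its *boundary* is $\Gamma(X)=X^+\setminus X$. We denote the biset itself by $X$ as well. Ordinary set symbols refer to the inner part $X$, while $\sqsubseteq,\sqcap,\sqcup$ denote inclusion, intersection, and union of both parts.

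An arc $uv$ *covers* $X$ if $v\in X$ and $u\notin X^+$. An edge covers $X$ if one of its arcs does. Let $\delta_F(X)$ be the set of members of $F$ that cover $X$. For a vector $y\ge0$ on the arcs put $g_y(X)=|\Gamma(X)|+y(\delta(X))$. Checking each node and arc gives
$$g_y(X)+g_y(Y)\ \ge\ g_y(X\sqcap Y)+g_y(X\sqcup Y)+y(\text{arcs from }Y^+\setminus X^+\text{ to }X\setminus Y).\tag{1}$$

Call $X$ *admissible* if $X\ne\emptyset$ and $s\notin X^+$. By Menger's Theorem, an arc set with characteristic vector $y$ is $k$-outconnected from $s$ if and only if $g_y(X)\ge k$ for all admissible $X$.

The algorithm maintains a set $J$ of *fixed* arcs, a disjoint set $E$ of *active* arcs, and a set $W$ of hubs. A *hub arc* is an active arc whose tail is a hub. Each hub $w$ has residual bounds $b^{\rm out}(w)$ and $b^{\rm in}(w)$. Each arc $e$ has $r_e$ *credits*. Let $\hat c_e$ be the cost of the edge of $e$ until we *pay* for this edge, and 0 afterwards.

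Initially $J=\emptyset$, all arcs are active, $W=V$, $b^{\rm out}=b$, $b^{\rm in}=k$, and $r_e=k$. A vector $x\in[0,1]^E$ is always extended by 1 on $J$ and by 0 on deleted arcs. The LP is
$$\begin{array}{lll}
\text{Minimize}&\sum_{e\in E}(2+r_e)\,\hat c_e\,x_e\\
\text{Subject to}&g_x(X)\ge k&\text{for all admissible }X\\
&x(\text{active arcs leaving }w)\le b^{\rm out}(w)&\text{for all }w\in W\\
&x(\text{active arcs entering }w)\le b^{\rm in}(w)&\text{for all }w\in W.
\end{array}$$
The constraints of the first kind are the *connectivity constraints*. They can be separated by maximum flow computations. An admissible biset is *tight* if $g_x(X)=k$. By (1), if $X,Y$ are tight and $X\cap Y\neq\emptyset$, then $X\sqcap Y$ and $X\sqcup Y$ are tight.

**Claim 2.1.** *If $x$ satisfies the connectivity constraints, then the values of the active arcs entering a node $u$ can be lowered to a total of at most $k$ without violating these constraints.*

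*Proof:* Lower the values as far as possible. Each such arc that stays positive covers a tight biset containing $u$. The intersection of these bisets is tight, and all these arcs cover it. □

Applying the claim to the bidirected optimal solution shows that the initial LP is feasible, with value at most $2(k+2)\mathsf{opt}$.

Let $G_J$ be the undirected graph formed by the edges of those arcs of $J$ whose head is not a hub. A biset $X$ is *thin* if $|\Gamma(X)|+|\delta_{G_J}(X)|<k$. For an arc $e$ define
$$T(e)=\bigcap\{\Gamma(X): X\text{ is thin and }e\text{ covers }X\},$$
with $T(e)=V$ if there is no such $X$. The graph $G_J$, and hence each set $T(e)$, will only grow.

### 2.2. The rules

Fix $\epsilon\in[0,1/2)$; the value $\epsilon=0$ is used only in Section 4. While $E\cup W\ne\emptyset$, compute an optimal extreme point $x$ and apply the first rule that applies.

1. If an active arc has value 0, delete it.
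2. If an active arc has value at least $1/2$ and its edge is unpaid, pay for the edge.
3. If an active arc $e=uv$ has $x_e\ge1-\epsilon$, or has $x_e\ge 1/2$ and $u\notin W$, move $e$ to $J$. Subtract $x_e$ from $b^{\rm out}(u)$ if $u\in W$, and from $b^{\rm in}(v)$ if $v\in W$.
4. Suppose that $uv$ is fixed, or is active with value at least $1/2$. If $v\notin W$ and $vu\notin J$, add $vu$ to $J$, removing it from $E$ if it is there.
5. If there is a long ring (Definition 3.4), resolve it as described below.
6. Take a hub $u$ incident to at most $\beta$ active arcs, where $\beta$ is given by Lemma 2.2.
   - If $u$ is taken for the first time, move from $J$ back to $E$ all arcs that enter $u$ from non-hubs, and reset $b^{\rm in}(u)=k$.
   - If $u$ is taken for the second time, remove it from $W$.

The first visit in Rule 6 discards superfluous arcs created by Rule 4. The next two lemmas assume that Rules 1–4 do not apply.

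**Lemma 2.2.** *There is a number $\beta$ such that, if $E\cup W\neq\emptyset$ and there is no long ring, then some hub is incident to at most $\beta$ active arcs. For fixed $k$ and for $\epsilon>0$, $\beta$ is bounded by a polynomial in $1/\epsilon$.*

**Lemma 2.3.** *Let $\epsilon>0$. Given a long ring, one can compute in polynomial time a non-empty set $F$ of hub arcs, a set $N$ of other active arcs, and a set $I\subseteq F\cup N$, such that no arc of $F\cup N$ enters a hub and the following holds.*

(i) *The connectivity constraints remain satisfied if $x$ is changed to 1 on $I$ and to 0 on $F\setminus I$.*

(ii) *For each hub $w$, at most $(1+\epsilon)\mu_w$ arcs of $I$ leave $w$, where $\mu_w$ is the total value of the arcs of $F$ leaving $w$.*

(iii) $\hat c(I)\le\sum_{e\in F\cup N}\hat c_ex_e$.

(iv) *For every $e\in N$, the set $T(e)$ grows strictly when $I$ is added to $J$.*

To *resolve* the ring, pay for $I$, move $I$ to $J$, and delete $F\setminus I$. Then subtract $\mu_w$ from $b^{\rm out}(w)$ for each hub $w$, and take one credit from each arc of $N$.

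### 2.3. Analysis

Every rule keeps the LP feasible. For Rule 5 this is Lemma 2.3(i), and for Rule 6 it is Claim 2.1. By Lemma 2.2, some rule always applies. Rule 6 is applied $2|V|$ times. Between two of its applications, each step shrinks $E$, enlarges $J$, or pays for an edge. So the algorithm stops after polynomially many steps, with $J$ being $k$-outconnected from $s$. We return the edges of $J$, all of which have been paid for.

*Cost.* A set $T(e)\ne V$ has at most $k-1$ nodes, so it can grow strictly at most $k$ times. Hence credits never become negative.

The amount paid plus the LP value never increases. Indeed, Rule 2 lowers the objective by at least $2\hat c_ex_e\ge\hat c_e$. Rule 5 lowers it by at least $\sum_{e\in F\cup N}\hat c_ex_e\ge \hat c(I)$. The arcs reactivated by Rule 6 have $\hat c_e=0$. Thus the total cost is at most $(2k+4)\mathsf{opt}$.

*Degrees.* Consider the moment when $u$ leaves $W$. We claim that every edge at $u$ with an arc in $J\cup E$ is of one of three kinds.

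(a) Its arc leaving $u$ is fixed. Such arcs come from Rules 3 and 5, which reduce $b^{\rm out}(u)$ by at least $1-\epsilon$ per arc on average. There are at most $b(u)/(1-\epsilon)$ of them.

(b) Its arc entering $u$ was fixed by Rule 3. This happens at most $2k$ times before the reset of $b^{\rm in}(u)$, and at most $2k$ times after it.

(c) It had an active arc at one of the two moments when Rule 6 chose $u$. There are at most $2\beta$ such edges.

The only remaining possibility is an arc $vu\in J$ that was last added by Rule 4. This addition took place after the first visit to $u$, at a time when $uv$ was fixed or active. Arcs leaving hubs are never reactivated, so the edge is of kind (a) or (c). This proves the claim.

After $u$ leaves $W$, no new edge at $u$ appears in $J\cup E$. The final degree of $u$ is therefore at most
$$\frac{b(u)}{1-\epsilon}+2\beta+4k.\tag{2}$$
Running the algorithm with $\epsilon/3$ in place of $\epsilon$ gives Theorem 1.1.

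## 3. Extreme points and rings (Lemma 2.2)

From now on $x$ is an extreme point to which Rules 1–4 do not apply. So $0<x_e<1-\epsilon$ on $E$, and every active arc of value at least $1/2$ is a hub arc. Also, both arcs of every edge of $G_J$ are in $J$.

### 3.1. Threads

A biset family is *laminar* if any two of its members are comparable under $\sqsubseteq$ or have disjoint inner parts. By standard uncrossing (see [5, Section 4]), there is a laminar family $\mathcal L$ of tight bisets such that the characteristic vectors of the sets $\delta_E(S)$, $S\in\mathcal L$, are linearly independent and span the corresponding vectors of all tight bisets. Hence $|E|\le|\mathcal L|+2|W|$.

The family can be extracted from any maximal laminar family of tight bisets. The latter can be grown in polynomial time, since the smallest tight biset containing a given admissible biset is found by a minimum cut computation.

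Each $S\in\mathcal L$ is covered by an active arc, so
$$|\Gamma(S)|+|\delta_{G_J}(S)|\le|\Gamma(S)|+|\delta_J(S)|\le k-1.\tag{3}$$

Add $\top=(V,V)$ to $\mathcal L$ to obtain a rooted tree, whose vertices we call *members*. The *owner* of a node $v$ is the smallest member whose inner part contains $v$. An active arc $uv$ *starts* at the owner of $v$, and *ends* at the smallest member $S$ with $v\in S$ and $u\in S^+$. It covers exactly the members from its start up to, but not including, its end.

Let $\mathcal K$ be the multigraph on the members in which each active arc joins its start to its end. For $S\in\mathcal L$,
$$\chi(\delta_E(S))-\sum_{C\text{ child of }S}\chi(\delta_E(C))=\chi(\text{arcs starting at }S)-\chi(\text{arcs ending at }S).\tag{4}$$
The vectors (4) are linearly independent, and each has an integral scalar product with $x$. So at least two non-loop edges of $\mathcal K$ are incident to $S$. Summing degrees in $\mathcal K$ gives
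$$\deg(\top)+\sum_{S\in\mathcal L}(\deg(S)-2)\le4|W|.\tag{5}$$
If $W=\emptyset$ then $\deg(\top)=0$, which forces $\mathcal L=\emptyset$ and $E=\emptyset$. So assume that $W\neq\emptyset$.

Call $S\in\mathcal L$ *plain* if $\deg(S)=2$. If one arc starts and one ends at a plain member, they have equal values. If both start or both end there, their values sum to 1. Linking the two arcs at every plain member partitions $E$ into paths and cycles of $\mathcal K$, which we call *threads*.

Call an active arc *heavy* if $x_e>1/2$, and *light* if $x_e<1/2$. On a thread whose values are $1/2$, assign the two labels so that the label changes exactly where the direction changes. This is possible because a cycle changes direction an even number of times. Every heavy arc is a hub arc.

Each thread $\tau$ has a *value* $\delta_\tau\le1/2$: its light arcs have value $\delta_\tau$, and its heavy arcs have value $1-\delta_\tau$. For a vector $t$ with one entry $t_\tau\in[0,1]$ per thread, let $x^t$ be obtained from $x$ by replacing each $\delta_\tau$ by $t_\tau$. Write $g_t$ for $g_{x^t}$. In particular, $x^0$ is the characteristic vector of the fixed and the heavy arcs.

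By (4), for a plain $S$ the difference $g_t(S)-\sum_C g_t(C)$, where $C$ ranges over the children of $S$, does not depend on $t$.

An *anchor* is a member that is not plain or that owns a hub; $\top$ is an anchor. By (5) there are at most $6|W|$ anchors. A member is *free* if neither it nor any of its descendants is an anchor. By induction,
$$g_t(C)=k\quad\text{for every free }C\text{ and every }t.\tag{6}$$
Take $t=0$ and $t=1$, and use (3). It follows that a free member is covered by equally many heavy and light arcs, and that this number is between 1 and $k$.

### 3.2. Chains

A *chain* is a sequence $P_0,\dots,P_m$ in $\mathcal L$, each a child of the next, such that:

- $P_0^+\cap W=P_m^+\cap W$;
- every anchor in the subtree of $P_m$ lies in the subtree of $P_0$.

The sets $P_j\setminus P_{j-1}$ are its *slices*, and $U=P_m\setminus P_0$ is their union. The set $U$ contains no hub. For $j\ge1$, the member $P_j$ is plain and its children other than $P_{j-1}$ are free. Hence $g_t(P_j)=g_t(P_0)$ for all $j$ and $t$.

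The next lemma says that inside a chain the threads can be set arbitrarily.

**Lemma 3.1.** *Let $X\sqsubseteq P_m$ with $\emptyset\ne X\subseteq U$, and let $j$ be the least index with $X\cap P_j\ne\emptyset$. Let $A$ be the set of hub arcs that cover $X$, have their tail in $P_0^+$, and have their head outside $P_j$. Then $g_t(X)-x^t(A)\ge k$ for every $t$.*

*Proof:* Consider bisets $Y\neq\emptyset$ of two kinds. If $Y\cap P_0=\emptyset$, put $\sigma(Y)=g_t(Y)-k$. If $P_0\sqsubseteq Y$, put $\sigma(Y)=g_t(Y)-g_t(P_0)$. These bisets are closed under $\sqcap$ and $\sqcup$ of intersecting pairs, and $\sigma$ is submodular on such pairs.

Let $\mathcal R$ consist of $P_0$ and of the members in the subtree of $P_m$ that are outside the subtree of $P_0$. Then $\sigma$ vanishes on $\mathcal R$. We prove by induction on $S\in\mathcal R$ that $\sigma(Y)\ge0$ whenever $Y\sqsubseteq S$. For $S=P_0$ the only such $Y$ is $P_0$.

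Let $S\ne P_0$. If $Y$ meets a child $C$ of $S$, then $\sigma(Y)\ge\sigma(Y\sqcap C)+\sigma(Y\sqcup C)\ge\sigma(Y\sqcup C)$. So we may assume that each child $C$ satisfies $C\sqsubseteq Y$ or $C\cap Y=\emptyset$. Now
$$\sigma(Y)=\sigma(Y)-\sum_{\text{children }C\sqsubseteq Y}\sigma(C).$$
On the right, the terms $g_t(P_0)$ cancel. So do all active arcs, except possibly the two arcs of $\mathcal K$ at $S$, which appear with their signs in (4).

If both or neither of them appear, then $\sigma(Y)$ does not depend on $t$. Otherwise $\sigma(Y)=z\pm x^t_e$ for an integer $z$. In either case the expression is non-negative when $x^t=x$, where $0<x_e<1$. Hence it is non-negative for all $t$, which completes the induction.

Finally, apply (1) to $X$ and $P_j$. We have $g_t(X\sqcap P_j)\ge k$ and $g_t(X\sqcup P_j)\ge g_t(P_j)$, and the last term of (1) is at least $x^t(A)$. □

**Corollary 3.2.** *If $Q$ is a free member inside a slice and $u\in\Gamma(Q)$, then a fixed or a heavy arc goes from $u$ to $Q$.*

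*Proof:* We have $g_0(Q)=k$. By Lemma 3.1, the value of $g_0$ stays at least $k$ when $u$ is removed from $Q^+$. □

The *weight* of a node set is the number of hub arcs whose head is in the set.

**Lemma 3.3.** *Suppose that slice $j$ has positive weight, and that no hub arc with head in this slice covers $P_j$. Then all active arcs with head in the slice lie on one thread. One of them is heavy and ends at $P_j$, one is light and covers $P_j$, and the others end at free members inside the slice.*

*Proof:* An arc starting at $P_j$ covers $P_j$, so no hub arc starts there. Hence $P_j$ has a free child $C\neq P_{j-1}$. Every heavy arc covering such a child ends at $P_j$; let $e$ be one of them. No heavy arc starts at $P_j$, so the second arc at $P_j$ is light and ends there.

Thus $C$ is the only child besides $P_{j-1}$, and it is covered by $e$, by one light arc $\ell$, and by no other active arc. If $\ell$ ended at $P_j$, then $\delta_E(P_j)=\delta_E(P_{j-1})$, contradicting independence. So $\ell$ covers $P_j$.

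All members in the subtree of $C$ are plain. Therefore the arcs with head in $C$ form a path from $e$ to $\ell$ in $\mathcal K$, possibly together with cycles. The vectors (4) along such a cycle would sum to zero, so there are no cycles. □

**Definition 3.4.** A *ring* is a chain in which every hub arc with head in $U$ has its tail in $H=\Gamma(P_0)\cap W$. Its slices of positive weight are its *lobes*. A ring is *long* if for some $B$ it has at least $K(B)$ lobes, and all its lobes have weight at most $B$.

The non-decreasing function $K\ge1$ is specified in Section 5. For fixed $k$ it is bounded by a polynomial in $B$ and $1/\epsilon$. Lemma 3.3 applies to every lobe. The *value* of a lobe is the value of its thread. It exceeds $\epsilon$, since the heavy arc has value below $1-\epsilon$.

**Lemma 3.5.** *Suppose that there is no long ring. Consider a chain whose slices have weight at most $B$, and suppose that $r$ hub arcs with head in $U$ cover $P_m$. Then $U$ has weight at most $(r+k)\,B\,K(B)$.*

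*Proof:* Call a slice *irregular* if it contains the head of one of these $r$ arcs, or the tail of a fixed arc whose head is in $P_0$. In the second case the tail is in $\Gamma(P_0)$ or the arc covers $P_0$. So by (3), at most $r+k-1$ slices are irregular.

Consider a hub arc with head in a regular slice. Its tail $w$ lies in $P_m^+\cap W=P_0^+\cap W$. By Lemma 3.3 and Corollary 3.2, some fixed or heavy arc $wd$ has its head $d$ in this slice. By Rule 4 we have $dw\in J$, so $w\notin P_0$. Thus $w\in\Gamma(P_0)$.

The regular slices therefore form at most $r+k$ rings, each with fewer than $K(B)$ lobes. The bound follows. □

### 3.3. Counting

We now prove Lemma 2.2. Let $B_{-1}=0$, and for $h=0,\dots,k$ let
$$A_h=(2k+2)B_{h-1}+2,\qquad B_h=8k^2A_hK(A_h).$$
A member $S$ has at most $2k+\deg(S)$ free children. Indeed, each free child is covered by a heavy arc, which either ends at $S$ or covers $S$, and at most $2k$ heavy arcs cover $S$.

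*Free members.* The *level* of a free member $C$ is $|C^+\cap W|\le k-1$. We show by induction that a free member $C$ of level $h$ has weight at most $B_h$.

The members of level $h$ in the subtree of $C$ form a tree. Each leaf of this tree is covered by a heavy arc, and this arc also covers $C$. So there are at most $k$ leaves. Split the tree into at most $2k$ chains whose bottom members are its leaves and its branching members.

For each member of the tree, the nodes it owns together with its children of lower level have weight at most $A_h$. A hub arc that covers the top of one of the chains also covers $C$, and there are at most $2k$ such arcs. By Lemma 3.5, $C$ has weight at most $2k(A_h+3kA_hK(A_h))\le B_h$.

*The other members.* They form a tree whose leaves are anchors. Split it into at most $12|W|$ upward paths whose bottom members are the anchors and the branching members. Along such a path the set of hubs in the inner part is constant, so the set of hubs in the outer part takes at most $k$ values. This splits the tree into at most $n'=12k|W|$ chains, counting $\top$ as a trivial one. By (5), their bottom members have total degree at most $3n'$.

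We count three groups of arcs.

- At most $3n'$ active arcs have a head owned by a bottom member. These include all active arcs that enter hubs.
- The free children of bottom members have total weight at most $(2k+3)n'B_{k-1}$.
- A hub arc that covers the top of one of the chains ends at a bottom member, so there are at most $3n'$ such arcs. All slices have weight at most $A_k$. By Lemma 3.5, their total weight is at most $(k+3)n'A_kK(A_k)$.

So $O(k^2A_kK(A_k))\cdot|W|$ active arcs are incident to hubs. Lemma 2.2 follows with $\beta=O(k^2A_kK(A_k))$. □

## 4. Degree-Constrained 2-Connected Subgraph (Theorem 1.3)

**Lemma 4.1.** *If $k=2$, then no ring has a lobe.*

*Proof:* Otherwise $U\ne\emptyset$ and $H$ contains a hub $a$. By (3), $\Gamma(P_0)=\Gamma(P_m)=\{a\}$, and no edge of $G_J$ covers $P_0$ or $P_m$. So no edge of $G_J$ covers $X=(U,U\cup\{a\})$. Since $U$ contains no hub, no fixed arc covers $X$. No heavy arc covers $X$ either, since $H=\{a\}$. Thus $g_0(X)=1$, contradicting Lemma 3.1. □

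So for $k=2$ we may run the algorithm with $\epsilon=0$, with $K\equiv1$, and with no credits. Rule 5 never applies, and $\beta$ is an absolute constant. The initial LP value is at most $4\,\mathsf{opt}$. By (2), we get a $(b(v)+O(1),4)$-approximation for the rooted problem.

We pass to 2-connectivity in the manner of Khuller and Raghavachari [7]. Guess an edge $v_1v_2$ of an optimal solution, pay for it, and set its cost to 0. Join a new root $s$ to $v_1$ and $v_2$ at no cost, and raise $b(v_1)$ and $b(v_2)$ by one. The rooted instance has a solution of cost $\mathsf{opt}-c(v_1v_2)$.

Solve the rooted instance approximately, delete $s$, and add the edge $v_1v_2$. After the removal of any one node, every remaining node still reaches $v_1$ or $v_2$. Hence the result is 2-connected. Its cost is at most $c(v_1v_2)+4(\mathsf{opt}-c(v_1v_2))\le4\,\mathsf{opt}$. This proves Theorem 1.3.

## 5. Resolving a long ring (Lemma 2.3)

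Let $G_0$ consist of $G_J$ and the edges of the heavy arcs. For a member $P$ of the ring let $\Sigma(P)=\Gamma(P)\cup\delta_{G_J}(P)$. This is a set of at most $k-1$ nodes and edges, and it contains $H$. Each node or edge belongs to $\Sigma(P_j)$ for an interval of indices $j$.

### 5.1. Blocks

We first pass to a homogeneous part of the ring. The argument is of a kind familiar from linear decompositions of graphs; cf. [11]. For an integer $M$ put
$$p=\left\lceil \frac{2M(k/\epsilon+2)(16k+1)}{\epsilon^2}\right\rceil,\qquad \nu=\left\lceil \frac{2M(k+1)}{\epsilon^2}\right\rceil,\qquad q(M)=p(\nu+2).$$
Let $n_{3k}=1$ and $n_i=n_{i+1}\,q(n_{i+1}B)$, and define $K(B)=n_0$.

To the subring from $P_i$ to $P_j$ associate three sets:

- the set $\Lambda=\Sigma(P_i)\cap\Sigma(P_j)$;
- the nodes of $\Lambda$ with no $G_0$-neighbor in $P_j\setminus P_i$;
- the hubs of $H$ with no active arc into $P_j\setminus P_i$.

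Each set has at most $k-1$ elements, and can only grow when the subring shrinks.

Start with a subring that has $n_0$ lobes. Given a subring with $n_i$ lobes, divide it into consecutive subrings with $n_{i+1}$ lobes each. If one of the three sets is larger for some part, continue with that part. This can happen at most $3k-3$ times.

We end with a subring that is divided into $q=q(M)$ parts of weight at most $M$ each, for some $M$, and all parts have the same three sets as the subring. From now on $P_0,P_m,U,\Lambda$ refer to this subring.

Let $R_0=P_0,R_1,\dots,R_q=P_m$ be the borders of the parts. The sets $U_r=R_r\setminus R_{r-1}$ are the *blocks*. A *pole* is a node of $\Lambda$ that has a $G_0$-neighbor in $U$. By construction:

- **(B1)** Every pole has a $G_0$-neighbor in every block. A hub with an active arc into $U$ has one into every block.
- **(B2)** $\Sigma(R_{r-1})\cap\Sigma(R_r)=\Lambda$ for all $r$. In particular, $\Gamma(R_{r-1})\setminus\Lambda\subseteq U_r$.

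We also have:

- **(B3)** For $3\le r\le q-2$, every $G_0$-neighbor of a node in $U_r$ is a pole or lies in $U_{r-2}\cup\dots\cup U_{r+2}$.

To see this, note that heavy arcs into $U$ come from $H\subseteq\Lambda$. Let $vv'$ be an edge of $G_J$ with $v\in U_r$ and $v'\notin\Lambda$. If $v'\notin R_{r+2}$, then by (B2) the edge covers $R_r$ and $R_{r+1}$, but it does not cover $R_0$. If $v'\in R_{r-3}$, then it covers $R_{r-3}$ and $R_{r-2}$, but not $R_r$. Both cases contradict (B2).

### 5.2. A ring cannot be split lengthwise

In this subsection $Z$ is any set of fewer than $k$ nodes and edges.

**Lemma 5.1.** *Suppose that $U_r\cup\dots\cup U_{r+3}$ contains no node of $Z$ and no endnode of an edge of $Z$. Then $U_{r+1}\cup U_{r+2}$ lies in one component of $G_J-Z$.*

*Proof:* Let $P=R_{r-1}$, $P'=R_{r+2}$, and $D=P'\setminus P^+$. By (B2), $D$ contains $U_{r+1}\cup U_{r+2}$. Suppose that two components $Y_1,Y_2$ of $G_J[D]$ lie in different components of $G_J-Z$.

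Let $\Sigma_i$ consist of $H$, of the $G_J$-neighbors of $Y_i$ in $\Gamma(P)\cup\Gamma(P')$, and of all remaining edges of $G_J$ that leave $Y_i$. These edges cover $P$ or $P'$, so $\Sigma_i\subseteq\Sigma(P)\cup\Sigma(P')$.

Take the biset with inner part $Y_i$ whose boundary is the set of nodes in $\Sigma_i$. No heavy arc covers it. Lemma 3.1 with $t=0$ therefore gives $|\Sigma_i|\ge k$.

An element of $\Sigma_1\cap\Sigma_2$ is a node of $H$ or a node of $Z$. By (B2) and the assumption on $Z$, it lies in $\Lambda$, and hence in both $\Sigma(P)$ and $\Sigma(P')$. Consequently
$$2k\le|\Sigma_1|+|\Sigma_2|\le|\Sigma(P)|+|\Sigma(P')|\le2k-2,$$
a contradiction. □

Let $G_J\subseteq G_1\subseteq G_0$. A *wall* of $G_1$ is a run of $8k$ consecutive blocks such that $G_1$ contains all edges of $G_0$ incident to them.

**Corollary 5.2.** *Suppose that $G_1$ has a wall. Let $a\notin Z$ be a pole, and let $Y$ be a component of $G_1-Z$ that does not contain $a$. Then $Y$ contains no pole. If $Y$ meets a block between two walls, then $Y$ is contained in these walls and the blocks between them.*

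*Proof:* The set $Z$ touches at most $2k-2$ blocks, so each wall contains four consecutive blocks as in Lemma 5.1. The middle two of them lie in one component of $G_1-Z$. By (B1), this component contains all poles outside $Z$, including $a$. So $Y$ avoids the poles and these two blocks. By (B3), $Y$ cannot jump over the two blocks. □

### 5.3. Choosing the arcs

Group the blocks into $\nu+2$ *sections* of $p$ consecutive blocks. The first and the last section are *outer*, and the others are *inner*.

In each inner section, *mark* the first block and the last block. Also mark every block that contains the head of an active arc of value more than $\epsilon$ that covers the upper border of the section. This border is tight, so at most $k/\epsilon+2$ blocks of the section are marked.

A block of an inner section is *open* if its distance from every marked block of the section exceeds $8k$. All other blocks of the ring are *closed*. Each maximal run of open blocks has $8k$ closed unmarked blocks of the same section on each side.

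Let $F$ be the set of hub arcs with head in $U$. Let $N$ be the set of active arcs $e$ such that:

- the tail of $e$ is not a hub, and $x_e>\epsilon$;
- the head of $e$ lies in an unmarked block of an inner section;
- some pole is not in $T(e)$.

**Claim 5.3.** *The tail of every arc of $F$ is a pole. The tail of an arc of $N$ is a pole, or lies in the section of its head, or lies in a block adjacent to that section.*

*Proof:* The first statement follows from Lemma 3.3 and Corollary 3.2.

Let $e\in N$. Since its head is in an unmarked block, $e$ does not cover the upper border of its section. If $e$ covers some member of the ring, its tail is outside $\Lambda$, and (B2) gives the claim. Otherwise, by Lemma 3.3, $e$ ends at a free member $Q$ inside its slice. Its tail is then in $Q$, or is a $G_0$-neighbor of $Q$ by Corollary 3.2. Now (B3) applies. □

Each inner section chooses a threshold $\xi\in[0,1]$. A lobe is *flipped* if it lies in an open block and its value exceeds the threshold of its section. The set $I$ consists of:

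- the heavy arcs with head in a lobe that is not flipped;
- the light hub arcs with head in a flipped lobe;
- the arcs $e\in N$ such that $x_e$ exceeds the threshold of the section that contains the head of $e$.

*Parts (ii) and (iii).* Suppose first that the thresholds are uniformly random. Then every arc of $N$, and every arc of $F$ with head in an open block, belongs to $I$ with probability $x_e$. Heavy arcs have $\hat c_e=0$, by Rule 2. So the expectation of $\hat c(I)$ satisfies (iii). The expected number of arcs of $I$ leaving a hub $w$ is at most $\mu_w+Mz$, where
$$z\le 2p+\nu(k/\epsilon+2)(16k+1)$$
is the number of closed blocks.

Each section has at most $|E|+1$ different outcomes. Consider the LP that chooses a distribution over the outcomes of each section, keeps the above bound for each $w\in H$, and minimizes the expected cost. In a basic optimal solution, all but at most $|H|\le k-1$ sections use a single outcome. Give the exceptional sections the threshold 1, which costs nothing.

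The resulting set $I$ satisfies (iii). The number of its arcs leaving $w$ is at most
$$\mu_w+M\big(z+(k-1)p\big)\le\mu_w+\epsilon^2q,$$
by the choice of $p$ and $\nu$. Every arc of $F$ has value more than $\epsilon$. So if $w$ is the tail of an arc of $F$, then $\mu_w\ge\epsilon q$ by (B1). This proves (ii).

### 5.4. Feasibility and progress

Let $G_1$ consist of $G_J$ and the edges of the heavy arcs in $I$. Any $8k$ consecutive closed blocks form a wall of $G_1$.

**Lemma 5.4.** *If $X\sqsubseteq P_m$ and $\emptyset\ne X\subseteq U$, then $|\Gamma(X)|+|\delta_{J\cup I}(X)|\ge k$.*

*Proof:* Let $X$ be a counterexample. Then $Z=\Gamma(X)\cup\delta_{G_1}(X)$ has fewer than $k$ elements, and $X$ is a union of components of $G_1-Z$.

Let $Y$ be one of these components. Apply Lemma 3.1 with $t=0$ to $(Y,Y\cup\Gamma(X))$. It shows that a heavy arc outside $I$ enters $Y$ from a pole $a\notin Z$. So $Y$ meets an open block. Since $a\notin Y$, Corollary 5.2 confines $Y$ to the unmarked blocks of one section.

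By Claim 5.3, no arc of $J\cup I$ joins parts of $X$ that lie in different sections. The part of $X$ in one section, with boundary $\Gamma(X)$, is therefore also a counterexample. So assume that $X$ lies in the unmarked blocks of one section, which has threshold $\xi$.

Let $j$ and $A$ be as in Lemma 3.1. It suffices to find a 0/1 vector $t$ such that every arc outside $A$ that covers $X$ and has $x^t_e=1$ belongs to $J\cup I$.

If all heavy arcs that cover $X$ and have their head in slice $j$ are in $I$, take $t=0$.

Otherwise slice $j$ is a flipped lobe, and some pole lies outside $X^+$. Let $\tau$ be the thread of this lobe, so $\delta_\tau>\max\{\xi,\epsilon\}$. Set $t_\tau=1$ and all other entries of $t$ to 0. The active arcs in question are then light hub arcs of slice $j$, which are in $I$, and light arcs $e$ of $\tau$ whose tail is not a hub. Such an arc $e$ covers the thin biset $X$, whose boundary misses a pole. Hence $e\in N$, and $e\in I$ because $x_e=\delta_\tau>\xi$. □

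*Part (i).* Let $y$ be the modified vector, and let $X$ be admissible. All modified arcs have their head in $U$ and their tail in $P_m^+$.

- If $X\cap P_m=\emptyset$, then $g_y(X)=g_x(X)$.
- If $X\cap P_0\ne\emptyset$, apply (1) to $x$, $X$, and $P_0$. It gives $g_x(X)-x(\delta_F(X))\ge k$. Since $y\ge x$ outside $F$, we get $g_y(X)\ge k$.
- Otherwise, Lemma 5.4 gives $g_y(X\sqcap P_m)\ge k$. No modified arc covers $P_m$ or $X\sqcup P_m$, so $g_y(P_m)=k$ and $g_y(X\sqcup P_m)\ge k$. By (1), $g_y(X)\ge k$.

*Part (iv).* Call a node *central* if it lies in a block other than the first $8k$ and the last $8k$ blocks; these two runs are walls of $G_1$. By Claim 5.3, both endnodes of every arc of $F\cup N$ are central nodes or poles. Let $G_2=G_{J\cup I}\supseteq G_1$.

Suppose that $e\in N$ covers a biset $X$ that is thin with respect to $G_2$, and that a pole $a$ is not in $\Gamma(X)$. Let $Z=\Gamma(X)\cup\delta_{G_2}(X)$. The endnodes of $e$ lie in different components of $G_2-Z$. One of these components, say $Y$, does not contain $a$.

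The set $Y$ is a union of components of $G_1-Z$, joined by edges of $I$. Each of these components contains a central node or a pole. By Corollary 5.2, $Y$ contains no pole and $Y\subseteq U$. As the proof of that corollary shows, $Y$ lies strictly between two pairs of consecutive blocks. So by (B3) and Claim 5.3, all its $G_2$-neighbors are in $P_m^+$.

Now take the biset with inner part $Y$ whose boundary consists of the nodes of $Z$ adjacent to $Y$. All edges of $G_2$ that cover it are in $Z$. Lemma 5.4 gives $|Z|\ge k$, a contradiction.

Hence $T(e)$ contains all poles after $I$ is added to $J$. It did not contain all of them before, by the definition of $N$. This completes the proof of Lemma 2.3 and of Theorem 1.1. □

## 6. Discussion and open problems

For $k\ge3$ we have not obtained a purely additive violation together with a bounded cost ratio. Our proof uses $\epsilon>0$ in two ways. It absorbs the loss in the closed blocks and the exceptional sections, and it excludes lobes of very small value. The second use seems harder to avoid. Is there a $(b(v)+f(k),g(k))$-approximation for all $k$?

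We made no attempt to optimize the additive terms, and $C(k)$ grows very fast. In the rooted problem, the factor $k$ in the cost ratio comes only from the number of times that an arc can lose a credit. It would be interesting to replace it by an absolute constant.

Finally, Lemma 5.1 relies on every node having requirement $k$. We do not know whether Theorem 1.1 extends to element-connectivity, where Steiner nodes are present.
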